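# Behavioral Cloning Using Weak Demonstrations: Optimal Rates Without the Confusion Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Demonstrations for behavioral cloning (BC) often contain wrong actions, and the law of these mistakes is seldom known. For two actions with unknown flip rates $e_\pm$, Wang, Guo, Zhu and Liu state an error bound of order $1/(\eta\sqrt N)$ from $N$ samples, where $\eta=1-e_+-e_-$. We extend $\eta$ to any number of actions, under an identifiability condition that cannot be relaxed apart from ties. We give a parameter-free learner whose error is at most $16\log(4|\Pi|/\delta)/(N\eta^2)$ for every policy class $\Pi$, number of actions and horizon. The bound requires each action to be demonstrated often enough, and we show that below such a threshold every learner has constant error in the worst case. The rate is optimal up to constants, and so is the threshold, apart from an additive logarithm of the number of actions. Finally, we prove that neither ignorance of the confusion matrix nor a long horizon increases the leading constant of the minimax error.

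## 1 Introduction

Behavioral cloning learns a policy from the recorded actions of an expert. These records may come from annotators, sensors or another model, each of which confuses some actions with others. The learner must recover the expert without being told how often each confusion occurs.

Wang et al. [1] propose PeerBC for this problem. It rewards agreement with the recorded actions and subtracts $\xi$ times the agreement on randomly paired samples. Their Theorem 1 concerns a deterministic expert, two actions and $N$ independent state-action pairs. It states that, with probability at least $1-\delta$, the error is at most
$$\frac{1+\xi}{1-e_+-e_-}\sqrt{\frac{2\log(2/\delta)}{N}}.\tag{1}$$
This leaves open the optimal rate, larger action spaces and whole trajectories. Moreover, (1) involves neither the policy class nor the frequency of the rarer action. We show that a valid guarantee must involve both.

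Our approach keeps the comparison with peers and changes how the peers are chosen. For each pair of policies, we match the samples so that the unknown noise cannot favor the wrong policy.

Our contributions are: (1) DuelBC, a learner with error $O(\log(|\Pi|/\delta)/(N\eta^2))$ for any number of actions and any horizon, even when the correct action is not the most likely label (Theorem 1); (2) lower bounds that determine the sample complexity and the extra cost of unknown noise (Theorem 2); (3) RefineBC, which attains the optimal leading constant without knowing the confusion matrix, at every horizon, from demonstrations or by interaction (Theorem 3). Proofs are in the appendices.

### 1.1 Related Work

**Learning with Noisy Supervision.** Fast rates are classical when the correct label is the most likely one by a fixed gap [2], and lower bounds of order $1/(N\eta^2)$ are known for symmetric noise [3]. Binary learnability under unknown class-conditional noise goes back to [4, 5]. Reeve and Kabán [6] give nonparametric rates for that problem, and Bakshi and Maity [7] study identifiability. Wu, Grama and Szpankowski [8] characterize online learning through separated families of channels, up to a factor $\log|\Pi|$. A $1/N$ rate is therefore not new in itself. To our knowledge, what is new is the optimal dependence on the margin and the action frequencies for an unknown multi-action matrix, with no cost for its number of entries, and the adaptation to that matrix in the leading constant.

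**Behavioral Cloning.** With clean demonstrations, BC has error $O(\log|\Pi|/N)$ at every horizon [9]. Sriraman et al. [10] show that offline learning can be exponentially hard in the horizon if the noisy actions are executed. For deterministic experts with unknown corruption, they give an optimal interactive learner, assuming that the correct action is the most likely label by a fixed gap. We drop that assumption. On the other hand, their noise may depend on the state and they need no coverage, so neither result contains the other. Lee, Gil and Kang [11] determine the interactive rate for known corruption up to constant factors.

**Correlated Agreement.** Correlated agreement (CA) comes from peer prediction [12, 13], and Liu and Guo [14] turned it into a loss. We combine it with the construction of estimators from pairwise tests [15]. RefineBC uses tempered exponential weights [16], as does [11]. It also builds on the link between mistakes and information gain [17] and on decoding a predicted label distribution [8].

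## 2 Behavioral Cloning from Weak Demonstrations

### 2.1 Overview of the Setting

The environment is a Markov decision process with horizon $H$ and actions $\mathcal A=\{1,\dots,K\}$, where $K\ge2$. The time step is part of the state. The learner knows a finite class $\Pi$ of at least two deterministic policies, which contains the expert $\pi_E$.

The *error* $R(\pi)$ is the probability that, during one episode, $\pi$ takes some action $a_h\ne\pi_E(s_h)$. The two policies visit identically distributed states up to the first deviation. Hence $R(\pi)$ is unchanged if we instead feed $\pi$ the states of an expert episode. For returns in $[0,1]$, it also bounds the loss in expected return. Learners may output randomized, history-dependent policies. All logarithms are natural.

### 2.2 Weak Supervision

**Weak Demonstrations.** The learner sees the states of $N$ independent expert episodes, with a label $\tilde a_i$ at each state $s_i$. Given all the states, the labels are independent, and $\tilde a_i=b$ with probability $C_{\pi_E(s_i),b}$. The confusion matrix $C$ is unknown, and $C_a$ denotes its row $a$. The noise thus affects the record and not the execution. The setting of (1) is $K=2$ and $H=1$.

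**Margin of $C$.** Define
$$\eta=\eta(C)=\min_{\sigma\ne\mathrm{id}}\frac{\sum_a\bigl(C_{aa}-C_{a,\sigma(a)}\bigr)}{|\{a:\sigma(a)\ne a\}|},$$
where $\sigma$ ranges over the permutations of $\mathcal A$. We assume $\eta>0$, a strict form of cyclic monotonicity. Note that $\eta\le1$ and that the rows of $C$ are distinct.

For $K=2$ we get $\eta=1-e_+-e_-$. In general, $\eta\ge\gamma$ if each diagonal entry exceeds the other entries of its row by $\gamma$. The same holds with columns in place of rows. Neither property is required.

When $H=1$, renaming the expert's actions and permuting the rows of $C$ accordingly leaves the data unchanged. The condition $\eta>0$ says that $C$ has strictly the largest trace among its row permutations. Apart from ties, it therefore admits exactly one matrix from each such indistinguishable family, which is the most that any condition on $C$ can do.

**Coverage.** The expert has *coverage* $p>0$ if each action appears in an expert episode with probability at least $p$.

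**Learning Goal.** We want a small error without knowledge of $C$, $\eta$ or $p$.

## 3 DuelBC: Correlated Agreement with Matched Peers

### 3.1 Overview of the Idea

Index the sampled states by $i=1,\dots,NH$, and identify each policy with its vector of actions on them. Let $d$ be the Hamming distance. A *rearrangement* $\bar x$ of a vector $x$ is obtained by permuting its positions, so that each sample receives the action of a peer. The CA score of $x$ against $\bar x$ is
$$S(x,\bar x)=\sum_i\bigl(\mathbb 1\{\tilde a_i=x_i\}-\mathbb 1\{\tilde a_i=\bar x_i\}\bigr).$$
The margin bounds the expert's expected score from below, whichever peers are used.

**Lemma 1.** *If $\bar x$ is a rearrangement of $x$, then $\sum_i(C_{x_ix_i}-C_{x_i\bar x_i})\ge\eta\,d(x,\bar x)$.*

Consider a duel between a defender $z$ and a challenger $x$. A rearrangement $\bar x$ of $x$ is *admissible* if it is of one of two types:

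- **(I)** it is obtained by permuting positions only within the blocks $\{i:z_i=a\}$;
- **(II)** $\bar x_i\in\{x_i,z_i\}$ for every $i$.

Choose an admissible $\bar x$ that maximizes $d(x,\bar x)$, breaking ties without looking at the labels. Call the maximum $m(z,x)$. For each type this is an assignment problem. Set
$$T(z,x)=\frac{S(x,\bar x)}{\sqrt{m(z,x)}},\qquad\quad\textsf{DuelBC:}\quad\hat\pi\in\arg\min_{\pi\in\Pi}\ \max_{\pi'\in\Pi}T(\pi,\pi'),$$
with $T=0$ when $m=0$.

**Intuition.** If the defender is the expert, the labels within a block have the same law, so a type (I) score has mean zero. A type (II) score has nonpositive mean by Lemma 1. If the challenger is the expert, either score has mean at least $\eta m$. Type (I) exposes a defender that groups the states wrongly, and type (II) exposes one that names the groups wrongly.

**Toy Example.** Let the expert use three actions equally often, and let
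$$C=\begin{pmatrix}0.40&0.45&0.15\\0.30&0.50&0.20\\0.30&0.05&0.65\end{pmatrix},\qquad\eta=0.075.$$
The labels are uniformly distributed, so under the 0-1 loss the random peer term is the same for all policies. For every $\xi$, the population objective of PeerBC then prefers the policy that plays 2 wherever the expert plays 1. This policy has error $1/3$. In a duel it puts both kinds of states in one block, and each swap between them gives the expert an expected score of $0.15$.

### 3.2 Robustness to Noisy Demonstrations

The two types together expose every poor defender. Let $n_{\min}(x)=\min_a|\{i:x_i=a\}|$.

**Lemma 2.** *For all $z$ and $x$, we have $m(z,x)\ge\min\{d(z,x),\tfrac23n_{\min}(x)\}$.*

**Theorem 1.** *Let $\delta\in(0,1)$ and $L=\log(4|\Pi|/\delta)$. Suppose $Np\ge25L/\eta^2+8\log K$. With probability at least $1-\delta$, the output of DuelBC disagrees with the expert at no more than $8L/\eta^2$ sampled positions, and*
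$$R(\hat\pi)\le\frac{16\log(4|\Pi|/\delta)}{N\eta^2}.$$

Up to constants and the complexity term, this is the square of (1). The error bound involves neither $K$ nor $H$, and the learner needs only $\Pi$ and the data. Appendix A extends the result to infinite classes.

### 3.3 Why Is Coverage Needed?

An expert who nearly always plays one action can be confused with an expert who nearly always plays another under different noise. Only the rare action tells them apart.

**Theorem 2.** *Let $H=1$, $K,M\ge2$, $N\ge1$, $0<\eta\le1/4$, $0<p\le1/(2K)$ and $0<\delta\le1/8$. Put $\Lambda=\log(M/\delta)$. There are a state distribution and a class of at most $M$ policies, each with coverage $p$, with the following property. For every learner, some expert in the class and some matrix of margin $\eta$ give, with probability greater than $\delta$,*
$$R(\hat\pi)\ge\begin{cases}1/4&\text{if }Np\le\Lambda/(300\eta^2),\\ \Lambda/(600N\eta^2)&\text{otherwise.}\end{cases}$$

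In this range, if $K\le M/\delta$, Theorems 1 and 2 show that the optimal number of episodes for error $\varepsilon<1/4$ is
$$\Theta\!\left(\frac{\log(M/\delta)}{\eta^2\min\{\varepsilon,p\}}\right)$$
with universal constants. When $C$ is known, maximum likelihood needs no coverage, because the rows are at least $\eta$ apart in total variation. The dependence on $p$ is thus the cost of unknown noise.

Taking $K=M=2$ and $p$ of order $1/N$ also shows that no learner satisfies (1) without an assumption on the action frequencies.

## 4 RefineBC: Matching a Learner That Knows the Noise

We now show that the cost of unknown noise vanishes well above the coverage threshold. For $B\subseteq\mathcal A$, let $\bar C_B$ be the average of the rows in $B$, and define
$$I_B(C)=\frac1{|B|}\sum_{a\in B}\mathrm{KL}(C_a\|\bar C_B),\qquad\kappa(C)=\max_{|B|\ge2}\frac{1-1/|B|}{I_B(C)}.$$
Here $I_B$ is the mutual information between a uniform action in $B$ and its label. Hence $\kappa$ is finite and continuous on matrices with distinct rows. For two actions and $\eta\to0$, we have $\kappa\sim1/\eta^2$ under symmetric noise and $\kappa\sim1/(\eta\log2)$ under one-sided noise.

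### 4.1 The Learner

**Lemma 3.** *Let $Q$ be a confusion matrix with distinct rows. For every distribution $\mu$ on $\mathcal A$ there is a distribution $g(\mu)$ on $\mathcal A$ with $1-g_a(\mu)\le\kappa(Q)\,\mathrm{KL}(Q_a\|\mu)$ for all $a$.*

Put $\nu=N/\log|\Pi|$, $\tau=\nu^{-1/10}$ and $\beta=1-\tau$. Let $U$ be the matrix with all entries $1/K$. RefineBC has three steps.

1. Run DuelBC on the first $N_0=\lceil\tau N\rceil$ episodes. Let $\hat C_a$ be the empirical label distribution at those positions of these episodes where its output plays $a$. Set $Q=(1-\tau)\hat C+\tau U$.
2. In the remaining episodes, replace each label independently with probability $\tau$ by a uniform one. Start from uniform weights $w$ on $\Pi$. For each state-label pair $(s,y)$ in turn, *update* $w$ by multiplying $w(\pi)$ by $Q_{\pi(s),y}^{\beta}$ and normalizing. Let $w_t$ be the weights before episode $t$.
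3. Return the policy $\pi_{w_t}$ for a uniform $t\in\{N_0+1,\dots,N\}$.

The policy $\pi_w$ acts at step $h$ as follows. For each of its earlier actions $a_k$, it draws a fresh artificial label $y_k\sim Q_{a_k}$. It updates $w$ with the pairs $(s_k,y_k)_{k<h}$ to obtain $w^{(h)}$. It then plays $a_h\sim g(\mu_h)$, where $\mu_h=\sum_\pi w^{(h)}(\pi)Q_{\pi(s_h)}$. If any step is undefined, RefineBC returns an arbitrary policy.

**Interactive Version.** In the DAgger protocol [18], the learner runs its own policy and then receives noisy labels at the visited states. Wang et al. study this protocol experimentally. Here Step 1 uses a given exploration policy, and episode $t$ of Step 2 runs $\pi_{w_t}$. Coverage $p$ now means that, for each $a$, an exploration episode visits a state with $\pi_E(s)=a$ with probability at least $p$. No expert trajectories are needed.

### 4.2 Optimality for Every Confusion Matrix

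**Theorem 3.** *Fix $C$ with $\eta(C)>0$, and fix $p>0$.*

*(a) In both versions, RefineBC satisfies*
$$\mathbb E R(\hat\pi)\le(\kappa(C)+o(1))\frac{\log|\Pi|}{N}\qquad\text{as }\frac N{\log|\Pi|}\to\infty,$$
*uniformly over horizons, environments, classes and experts with coverage $p$.*

*(b) Let $p<1/K$, $M\to\infty$ and $N/\log M\to\infty$. There are problems with $H=1$, $|\Pi|=M$ and coverage $p$ on which every learner, even one that knows $C$, has worst-case expected error at least $(\kappa(C)-o(1))\log M/N$.*

Part (b) supplies the benchmark, by a random coding argument of a standard kind. The main difficulty is in part (a). The artificial labels are drawn from an estimated matrix, and a direct coupling would multiply the estimation error by $H$. Lemma 5 in Appendix C shows that this error costs only a factor $1+o(1)$, whatever the horizon.

## 5 Conclusion

With matched peers, correlated agreement learns from weak demonstrations at the optimal rate for any number of actions and any horizon. Unknown noise creates a coverage threshold, and far above it the cost vanishes even in the leading constant. Our results assume a deterministic expert in $\Pi$ and noise that depends on the state only through the expert's action. The learners enumerate $\Pi$, so the guarantees are statistical and not computational. We have not determined whether the term $8\log K$ in Theorem 1 can be removed.

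## Appendix A: Analysis of DuelBC

**Proof of Lemma 1.** Draw an edge $x_i\to\bar x_i$ for each $i$ with $x_i\ne\bar x_i$. Every action has equal in-degree and out-degree, so these $d(x,\bar x)$ edges split into simple directed cycles. By the definition of $\eta$, a cycle of length $k$ contributes at least $k\eta$ to the sum. ∎

**Proof of Lemma 2.** Write $m=m(z,x)$ and $n=n_{\min}(x)$. Let $\sigma(a)$ be a most frequent value of $x$ on the block $\{i:z_i=a\}$, chosen arbitrarily if the block is empty. Put $r=|\{i:x_i\ne\sigma(z_i)\}|$.

In each block, take a maximal family of disjoint pairs of positions with different $x$-values. The unpaired positions of the block share one value, so their number is at most the frequency of $\sigma(a)$ there. Hence at least $r$ positions are paired in total. Swapping within the pairs is of type (I), so $m\ge r$. If $r\ge2n/3$, we are done.

Otherwise let $k=n-r>n/3$. Every action occurs as $x_i$ at $k$ or more positions with $x_i=\sigma(z_i)$. Thus $\sigma$ is onto, and so it is a permutation. Moreover, for each $a$ there are at least $k$ positions with $(z_i,x_i)=(a,\sigma(a))$.

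If $\sigma$ is the identity, then $d(z,x)=r\le m$. If not, choose $k$ such positions for each $a$ moved by $\sigma$. Set $\bar x_i=z_i$ at these positions and $\bar x_i=x_i$ elsewhere. This removes and adds $k$ copies of each moved action, so $\bar x$ is a rearrangement of type (II). At least two actions are moved, and hence $m\ge2k>2n/3$. ∎

**Proof of Theorem 1.**

*Step 1: the duels.* Condition on the states. All the chosen rearrangements are then fixed, and each score is a sum of $m$ independent variables in $[-1,1]$.

If the defender $z$ is the expert, the mean score is $\sum_i(C_{z_ix_i}-C_{z_i\bar x_i})$. For type (I), this sum vanishes on each block. For type (II), let $D=\{i:\bar x_i\ne x_i\}$. Then $\bar x|_D=z|_D$, and $x|_D$ is a rearrangement of $z|_D$. The mean equals $\sum_{i\in D}(C_{z_ix_i}-C_{z_iz_i})$, which is nonpositive by Lemma 1.

If the challenger is the expert, Lemma 1 shows that the mean is at least $\eta m$.

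By Hoeffding's inequality, a score deviates from its mean by more than $\sqrt{2Lm}$ in a given direction with probability at most $e^{-L}$. So, except with probability $2|\Pi|e^{-L}=\delta/2$, every $\pi\in\Pi$ satisfies
$$T(\pi_E,\pi)\le\sqrt{2L},\qquad T(\pi,\pi_E)\ge\eta\sqrt{m(\pi,\pi_E)}-\sqrt{2L}.$$
The definition of $\hat\pi$ gives $T(\hat\pi,\pi_E)\le\max_\pi T(\pi_E,\pi)$. Therefore $m(\hat\pi,\pi_E)\le8L/\eta^2$.

*Step 2: coverage.* By the Chernoff bound, $n_{\min}(\pi_E)\ge Np/2$ except with probability $Ke^{-Np/8}\le\delta/4$. In that case $\frac23n_{\min}(\pi_E)>8L/\eta^2$. Lemma 2 then gives $d(\hat\pi,\pi_E)\le8L/\eta^2$.

*Step 3: fresh episodes.* For a fixed $\pi\in\Pi$, the number of sampled episodes in which it disagrees with the expert is $\mathrm{Bin}(N,R(\pi))$. If $R(\pi)>16L/(N\eta^2)$, this number is at most $8L/\eta^2$ with probability at most $e^{-NR(\pi)/8}\le e^{-2L}$. A union bound rules out all such policies except with probability $\delta/4$. ∎

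Steps 1 and 2 do not use that the expert generated the states. They also apply to independent exploration episodes with coverage $p$.

**Extension to Infinite Classes.** Let $\Pi[n]$ be the largest number of restrictions of $\Pi$ to $n$ states. Under the usual measurability conditions, Theorem 1 holds with $L=\log(16\,\Pi[2NH]/\delta)$. Steps 1 and 2 involve only restrictions to the sample. For Step 3, use the relative deviation inequality [19]: for a class of events with growth function $G$ and empirical measure $\mathbb P_N$,
$$\Pr\Bigl(\exists A:\ \mathbb P(A)-\mathbb P_N(A)>\epsilon\sqrt{\mathbb P(A)}\Bigr)\le4G(2N)e^{-N\epsilon^2/4}.$$
The disagreement events have $G(2N)\le\Pi[2NH]$. Take $\epsilon^2=4L/N$. Except with probability $\delta/4$, every policy with $R(\pi)>16L/(N\eta^2)$ then disagrees with the expert in more than $NR(\pi)/2$ episodes, as Step 3 requires.

## Appendix B: Proof of Theorem 2

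We use the two-point and mixture methods; see [20].

**Construction.** Let $M'=\lfloor M/2\rfloor$. With probability $\omega$, the state is a vector $v\in\{0,1\}^{M'}$ with independent Bernoulli$(q)$ coordinates. Otherwise it is an *anchor* $a\in\mathcal A$, at which every policy plays $a$. The policy $\pi_j^+$ plays 1 if $v_j=1$ and 2 if $v_j=0$. The policy $\pi_j^-$ does the opposite. There are two choices of parameters.

- *Case 1:* $Np\le\Lambda/(300\eta^2)$. The anchors are $3,\dots,K$, each of mass $p$. Thus $\omega=1-(K-2)p\ge1/2$. Set $q=p/\omega\le1/2$.
- *Case 2:* otherwise. Set $q=1/2$ and $\omega=\Lambda/(150N\eta^2)<2p\le1/2$. All $K$ anchors have equal mass.

In both cases every policy has coverage $p$, and $u:=N\omega q(1-q)\eta^2\le\Lambda/300$.

Pair $\pi_j^\pm$ with a matrix $C^\pm$ that reports actions $3,\dots,K$ correctly and confuses 1 and 2 only with each other, where
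$$C^+_{11}=C^-_{22}=\tfrac12+\eta(1-q),\qquad C^+_{22}=C^-_{11}=\tfrac12+\eta q.$$
The gains $C_{aa}-C_{ab}$ on the edges $1\to2$ and $2\to1$ are nonnegative and have average $\eta$. Every other edge has gain at least $1/2$. Any other simple cycle uses at most one of those two edges, so its average gain is at least $1/4$. Hence $\eta(C^\pm)=\eta$.

Let $\mathbb P_j^\pm$ be the law of the sample, together with the learner's random seed. Under it, the label at $v$ is 1 with probability $\frac12\pm\eta(v_j-q)$. The labels at anchors have the same law in all instances, since in Case 1 they are noiseless and in Case 2 we have $C^+=C^-$.

Let $\mathbb P_0$ instead make the labels at vector states uniform on $\{1,2\}$, and put $Z_j^\pm=d\mathbb P_j^\pm/d\mathbb P_0$. Each vector state contributes a factor $1\pm2\eta(v_j-q)\zeta$ to $Z_j^\pm$, where $\zeta$ is a uniform sign under $\mathbb P_0$. For either fixed superscript,
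$$\mathbb E_0Z_j^2\le e^{4u},\qquad\mathbb E_0Z_jZ_k=1\quad(j\ne k).\tag{2}$$
For $|\theta|\le1/4$, the KL divergence between Bernoulli$(\frac12+\theta)$ and Bernoulli$(\frac12-\theta)$ is at most $4\theta^2/(\frac14-\theta^2)\le22\theta^2$. Hence $\mathrm{KL}(\mathbb P_1^+\|\mathbb P_1^-)\le22u$.

We must show that the error is at least $1/4$ in Case 1 and at least $\omega/4$ in Case 2.

**Small classes: $M\le\delta^{-3}$.** The errors of any policy against $\pi_1^+$ and $\pi_1^-$ sum to at least $\omega$. The Bretagnolle–Huber inequality states that $\mathbb P(A)+\mathbb P'(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ for every event $A$. Here $22u<\frac13\log(1/\delta)$. So in one of the two instances the error is at least $\omega/2$ with probability greater than $\delta^{1/3}/4\ge\delta$. This suffices in both cases.

**Large classes: $M>\delta^{-3}$.** Now $M>512$ and $\Lambda\le\frac43\log M$. Hence $e^{4u}/M'\le3M^{-0.98}\le0.01$.

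In Case 1, let $\bar{\mathbb P}^\pm$ be the average of $\mathbb P_j^\pm$ over $j$. By (2), $\chi^2(\bar{\mathbb P}^\pm\|\mathbb P_0)\le0.01$. The two mixtures are therefore within $0.1$ in total variation.

Let $A$ be the event that the output plays 2 with probability at most $1/2$ on a random vector state. On $A$, its error against every $\pi_j^+$ is at least $\omega/2-p=(1-Kp)/2\ge1/4$. On $A^c$, the same holds against every $\pi_j^-$. Since $\bar{\mathbb P}^+(A)+\bar{\mathbb P}^-(A^c)\ge0.9$, some instance has error at least $1/4$ with probability at least $0.45$.

In Case 2, let $f(v)=\hat\pi(1|v)-\hat\pi(2|v)$. The error against $\pi_j^+$ is at least $\frac\omega2(1-\mathbb E_v[f(v)(2v_j-1)])$. Let $A_j$ be the event that this error is below $\omega/4$. On $A_j$ the correlation exceeds $1/2$. The functions $2v_j-1$ are orthonormal and $|f|\le1$, so at most three of the events $A_j$ occur together. By Cauchy–Schwarz and (2),
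$$\frac1{M'}\sum_j\mathbb P_j^+(A_j)\le\sqrt{\frac{3e^{4u}}{M'}}<\frac12.$$
So some instance has error at least $\omega/4$ with probability above $1/2$. ∎

## Appendix C: Analysis of RefineBC

**Proof of Lemma 3.** Let $u_a=\max\{0,1-\kappa(Q)\mathrm{KL}(Q_a\|\mu)\}$ and $B=\{a:u_a>0\}$. If $|B|\ge2$, then
$$\sum_{a\in B}\mathrm{KL}(Q_a\|\mu)=|B|\bigl(I_B(Q)+\mathrm{KL}(\bar Q_B\|\mu)\bigr)\ge\frac{|B|-1}{\kappa(Q)}.$$
Thus $\sum_au_a\le1$, which is also clear if $|B|\le1$. Obtain $g(\mu)$ from $u$ by adding the missing mass to action 1. ∎

### C.1 One Episode

Fix a matrix $Q$ with positive entries and distinct rows, $\beta\in(0,1]$, weights $w$ and a state sequence $s_1,\dots,s_H$. Put $x_h=\pi_E(s_h)$. For $y\in\mathcal A^H$, define
$$\rho_\pi(y)=\prod_h\left(\frac{Q_{\pi(s_h),y_h}}{Q_{x_h,y_h}}\right)^{\beta},\qquad G(y)=-\log\sum_\pi w(\pi)\rho_\pi(y).$$
The weights updated with $y$ are $w^y(\pi)=w(\pi)\rho_\pi(y)e^{G(y)}$. Since $\rho_{\pi_E}=1$, the quantity $G(y)$ is the increase in the expert's log-weight.

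For a confusion matrix $V$, let $\Gamma(V)=\mathbb E\,G(y)$, where $y_h\sim V_{x_h}$ independently. Let $\ell_h$ be the probability that $\pi_w$ deviates at step $h$, given the states and no earlier deviation. Because the artificial labels are redrawn at each step, $\ell_h=\mathbb E[1-g_{x_h}(\mu_h)]$ with $y_k\sim Q_{x_k}$ independently for $k<h$.

**Lemma 4.** *We have $\sum_h\ell_h\le\kappa(Q)\Gamma(Q)/\beta$.*

*Proof.* Updating one step at a time gives $G=\sum_hG_h$, where
$$G_h=-\log\sum_\pi w^{(h)}(\pi)\left(\frac{Q_{\pi(s_h),y_h}}{Q_{x_h,y_h}}\right)^\beta\ge\beta\log\frac{Q_{x_h,y_h}}{\mu_h(y_h)}.$$
The inequality uses the concavity of $t\mapsto t^\beta$. When $y_h\sim Q_{x_h}$, the right side has conditional mean $\beta\,\mathrm{KL}(Q_{x_h}\|\mu_h)$. Apply Lemma 3 and sum over $h$. ∎

**Lemma 5.** *Suppose all entries of $Q$ are at least $\lambda$. Let $P$ be a confusion matrix with $\max_a\|P_a-Q_a\|_1\le\epsilon$. Suppose that, for some $c>0$,*
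$$\sum_kV_{ak}(Q_{bk}/Q_{ak})^\beta\le e^{-c}\qquad\text{for all }a\ne b\text{ and }V\in\{P,Q\}.\tag{3}$$
*Then $\Gamma(Q)\le\exp\bigl(\epsilon/(c\lambda^2)\bigr)\,\Gamma(P)$.*

*Proof.* Let $V^u=(1-u)P+uQ$ for $u\in[0,1]$, and write $\mathbb E_u$ for expectation with $y_h\sim V^u_{x_h}$. By linearity, (3) holds for $V^u$. Define
$$d_\pi=|\{h:\pi(s_h)\ne x_h\}|,\qquad r_h(y)=w^y\{\pi:\pi(s_h)\ne x_h\}.$$
Jensen's inequality gives
$$c\sum_hr_h(y)=c\sum_\pi w^y(\pi)d_\pi\le G(y)+\log\sum_\pi w(\pi)\rho_\pi(y)e^{cd_\pi}.$$
By independence and (3), $\mathbb E_u\rho_\pi\le e^{-cd_\pi}$. A second use of Jensen's inequality shows that the last logarithm has nonpositive mean. Hence
$$c\,\mathbb E_u\sum_hr_h(y)\le\Gamma(V^u).\tag{4}$$

Let $y^{h\to k}$ be $y$ with coordinate $h$ replaced by $k$. Then
$$G(y^{h\to k})-G(y)=-\log\sum_\pi w^y(\pi)\theta_\pi,\qquad\theta_\pi=\frac{\rho_\pi(y^{h\to k})}{\rho_\pi(y)}.$$
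Here $\theta_\pi=1$ if $\pi(s_h)=x_h$, and $\theta_\pi\in[\lambda^2,\lambda^{-2}]$ otherwise. The difference is at least $-\log(1+\lambda^{-2}r_h(y))$. By Jensen's inequality it is at most $r_h(y)\log\lambda^{-2}$. So its absolute value is at most $\lambda^{-2}r_h(y)$.

The rows of $Q-P$ sum to zero. Differentiating the product measure and using (4), we obtain
$$\frac{d}{du}\Gamma(V^u)=\sum_h\sum_k(Q-P)_{x_h,k}\,\mathbb E_u\bigl[G(y^{h\to k})-G(y)\bigr]\le\frac{\epsilon}{c\lambda^2}\Gamma(V^u).$$
Thus $e^{-u\epsilon/(c\lambda^2)}\Gamma(V^u)$ is nonincreasing in $u$. ∎

### C.2 Proof of Theorem 3(a)

All limits are as $\nu\to\infty$, and implied constants depend only on $C$ and $p$.

*Step 1: the estimate of $C$.* Take $\delta=\nu^{-2}$ and $L=\log(4|\Pi|/\delta)$. Then $L/N_0=O(\tau^9\log\nu)$, so the coverage condition of Theorem 1 eventually holds for $N_0$ episodes. By Steps 1 and 2 of its proof, except with probability $\delta$, each expert action occurs at least $N_0p/2$ times and DuelBC errs at no more than $8L/\eta^2$ positions.

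Condition on states with these action counts, and consider the empirical label distribution at the positions where the expert plays $a$. By Hoeffding's inequality, each entry is within $\sqrt{L/(N_0p)}$ of its mean, except with probability $2e^{-L}\le\delta$. Using the positions where DuelBC plays $a$ changes this distribution by $O(L/N_0)$. Since $\sqrt{L/N_0}=o(\tau^4)$, for large $\nu$ we have
$$\max_a\|\hat C_a-C_a\|_1\le\tau^4\tag{5}$$
except with probability $O(\nu^{-2})$. From now on, condition on first-stage data that satisfy (5).

*Step 2: the hypotheses of Lemma 5.* The randomized labels of the second stage have confusion matrix $P=(1-\tau)C+\tau U$. Take $\epsilon=\tau^4$ and $\lambda=\tau/K$.

We have $Q\to C$, and the rows of $C$ are distinct. So there is $c_0>0$ such that eventually $\sum_k\sqrt{Q_{ak}Q_{bk}}\le e^{-c_0}$ for all $a\ne b$. For $\tau\le1/2$, Jensen's inequality gives
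$$\sum_kQ_{ak}(Q_{bk}/Q_{ak})^{\beta}=\sum_kQ_{bk}\Bigl(\sqrt{Q_{ak}/Q_{bk}}\Bigr)^{2\tau}\le e^{-2c_0\tau}.$$
Averaging under $P_a$ instead of $Q_a$ adds at most $\epsilon/\lambda=K\tau^3$. So (3) eventually holds with $c=c_0\tau$. Lemmas 4 and 5 now give, for all weights and all state sequences,
$$\sum_h\ell_h\le\kappa'\,\Gamma(P),\qquad\kappa'=\frac{\kappa(Q)}{\beta}e^{K^2\tau/c_0}=\kappa(C)+o(1).$$

*Step 3: summing over episodes.* Decomposing by the first deviation,
$$R(\pi_w)=\mathbb E\sum_h\mathbb 1\{\text{no deviation before }h\}\,\ell_h\le\mathbb E\sum_h\ell_h.$$
This holds whether the states are generated by the expert or by $\pi_w$. In both versions, given the past and the states of episode $t$, its labels are independent with laws $P_{x_h}$. Therefore
$$\mathbb ER(\pi_{w_t})\le\kappa'\,\mathbb E\bigl[\log w_{t+1}(\pi_E)-\log w_t(\pi_E)\bigr].$$
The log-weight starts at $-\log|\Pi|$ and never exceeds zero. Averaging over $t$ bounds the conditional expected error by $\kappa'\log|\Pi|/(N-N_0)$. Finally, $N_0/N\to0$, and the failure of (5) adds $O(\nu^{-2})=o(\log|\Pi|/N)$. ∎

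### C.3 Proof of Theorem 3(b)

Let $B$ attain the maximum in $\kappa(C)$, and put $k=|B|$ and $I=I_B(C)$. Fix $\epsilon\in(0,1/2)$, and set $\omega=(1-2\epsilon)\log M/(NI)$, which tends to zero.

With probability $\omega$, the state is a uniform vector $v\in B^M$, where $\pi_j$ plays $v_j$. Otherwise it is a uniform anchor $a\in\mathcal A$, where every policy plays $a$. The coverage is eventually at least $p$. Draw the expert's index $J$ uniformly from $\{1,\dots,M\}$.

We first show that $J$ cannot be identified, following Wolfowitz's strong converse [21]. Let $\mathbb P_j$ be the sample law under $\pi_j$. Let $\mathbb P_0$ instead draw the labels at vector states from $\bar C_B$. Under $\mathbb P_j$, the variable $W_j=\log(d\mathbb P_j/d\mathbb P_0)$ is a sum of $N$ independent terms. It has mean $N\omega I=(1-2\epsilon)\log M$ and variance $O(N\omega)=O(\log M)$. By Chebyshev's inequality, every estimator $\hat J$ satisfies
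$$\frac1M\sum_j\mathbb P_j(\hat J=j)\le\max_j\mathbb P_j\bigl(W_j>(1-\epsilon)\log M\bigr)+M^{-\epsilon}\sum_j\mathbb P_0(\hat J=j)=o(1).$$
Taking $\hat J$ to be the posterior mode shows that the posterior $\alpha$ of $J$ has $\mathbb E\max_j\alpha_j=o(1)$.

At a fresh vector $v$, the expert plays $b\in B$ with posterior probability $F_b=\sum_j\alpha_j\mathbb 1\{v_j=b\}$. Over the draw of $v$, this has mean $1/k$ and variance at most $\max_j\alpha_j/k$. Hence
$$\mathbb E_v\max_bF_b\le\frac1k+\Bigl(\sum_b\mathrm{Var}_vF_b\Bigr)^{1/2}\le\frac1k+\sqrt{\max_j\alpha_j}.$$
Averaged over $J$, every learner therefore has expected error at least
$$\omega\Bigl(1-\frac1k-o(1)\Bigr)=(1-2\epsilon-o(1))\,\kappa(C)\frac{\log M}N.$$
Letting $\epsilon$ tend to zero slowly completes the proof. ∎
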